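# Monotone Descent and False Valleys of the KKT-Proximity Measure in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The KKT-proximity measure of Dutta, Deb, Tulshyan and Arora is used to monitor and to terminate optimization algorithms. The measure is not convex, and on a convex quadratic program one projected gradient step can multiply it by an arbitrarily large factor. We ask whether it has *false valleys*, that is, components of a sublevel set which contain no solution, and whether some algorithm is guaranteed never to increase it.

We consider convex programs which satisfy Slater's condition and have a solution. For the measure whose gradients or subgradients are taken at the iterate itself, we construct a proximal step which never increases it. We deduce that every sublevel set is contractible, and that repeating the step reduces the measure monotonically at the rate $O(1/k^2)$. Every feasible point is joined to a solution by a curve along which the measure is non-increasing and integrates to the optimality gap.

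The answer changes for modified $\epsilon$-KKT points, whose subgradients may be taken at a nearby point. With affine constraints and a bounded feasible set, these points form a connected set. With constraints that are maxima of two affine functions, their false valleys can have the homotopy type of any finite simplicial complex.

## 1 Introduction

The Karush-Kuhn-Tucker (KKT) conditions describe a solution, but a termination criterion must also grade the points which are not solutions. For this purpose Dutta, Deb, Tulshyan and Arora [8] introduced the KKT-proximity measure, which balances the error in the equilibrium equation against the error in complementary slackness. They proved that, under a constraint qualification, a limit of points whose measure tends to zero is a KKT point. They also observed the measure falling along the runs of a genetic algorithm, and suggested building it into the design of algorithms. It has since been extended to several objectives [7, 9] and used to guide local search [1].

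These uses rely on a global property which, to our knowledge, has not been examined. If a sublevel set of the measure has a component containing no solution, then a continuous search which never increases the measure can be trapped there. We call such a component a *false valley*. Convexity of the problem does not obviously exclude false valleys, since the measure is a non-convex function of the iterate. Nor does it make the measure monotone along standard algorithms.

In this paper we study convex programs, smooth or not, which satisfy Slater's condition and have a solution. We first consider the measure $\omega$ whose subgradients are taken at the iterate. For smooth data this is exactly the measure computed in [8]. We introduce a proximal step in which a fixed budget is divided between the distance travelled and the slack used up. For every step size, the new point $y$ and the old point $x$ satisfy

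$$\omega(y)\le \frac{f(x)-f(y)}{h}\le\omega(x),$$

where $h$ lies between the step size and twice the step size. It follows that $\omega$ has no false valleys. The inequality also yields a monotone algorithm, an exact formula for the optimality gap, and the fact that, for given constraints, $\omega$ determines the objective on the feasible set up to a constant.

Thereafter we consider the modified $\epsilon$-KKT points of [8], for which the subgradients may be taken at a nearby point. This freedom creates no false valleys when the constraints are affine and the feasible set is bounded. With piecewise affine constraints it can create false valleys of any finite homotopy type.

Section 2 recalls the definitions. Section 3 develops the descent step and its consequences, including an explicit step for affine constraints and an extension to several objectives. Section 4 treats modified $\epsilon$-KKT points. Section 5 compares the results with earlier work, and Section 6 concludes.

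## 2 The KKT-Proximity Measure: Smooth and Non-smooth Cases

We consider the problem (P):

$$\begin{array}{rl}\text{Minimize}& f(x),\\ \text{Subject to}& g_i(x)\le 0,\quad i=1,\dots,m.\end{array}$$

Write $g=(g_1,\dots,g_m)$ and let $C$ be the feasible set. Norms are Euclidean, and inequalities between vectors are componentwise. Unless stated otherwise, we make the following assumption.

**(A)** *The functions $f,g_i:\mathbb R^n\to\mathbb R$ are convex, there is a Slater point $\tilde x$ with $g(\tilde x)<0$, and the solution set $X^*$ of (P) is non-empty.*

We denote the optimal value by $f^*$ and the optimality gap by $G(x)=f(x)-f^*$. Equation numbers quoted from [8] refer to its report version.

### 2.1 Smooth Case

For differentiable data, the KKT-proximity measure of $x\in C$ is the optimal value of problem (18) of [8], namely

$$\omega(x)=\inf_{u\ge0}\ \max\Big\{\Big\|\nabla f(x)+\sum_i u_i\nabla g_i(x)\Big\|^2,\ -\langle u,g(x)\rangle\Big\}.\tag{1}$$

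### 2.2 Non-Smooth Case

There are two ways of extending (1). The one adopted in [8] allows the subgradients to be taken at a second point.

**Definition 2.1** ([8]) *A point $x\in C$ is a modified $\epsilon$-KKT point if there are $\hat x\in\mathbb R^n$, $u\ge0$ and $\zeta\in\partial f(\hat x)+\sum_iu_i\partial g_i(\hat x)$ such that*

$$\|\hat x-x\|\le\sqrt\epsilon,\qquad \|\zeta\|\le\sqrt\epsilon,\qquad -\langle u,g(x)\rangle\le\epsilon .$$

*We denote the set of these points by $M_\epsilon$.*

The other keeps $\hat x=x$, and so agrees with (1) for differentiable data.

**Definition 2.2** *A certificate at $x\in C$ is a pair $(u,\zeta)$ with $u\ge0$ and $\zeta\in\partial f(x)+\sum_iu_i\partial g_i(x)$. Its value is $\max\{\|\zeta\|^2,-\langle u,g(x)\rangle\}$. We let $\omega(x)$ be the infimum of the values of the certificates at $x$, and put*

$$S_\epsilon=\{x\in C:\omega(x)\le\epsilon\}.$$

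By the sum rule for subdifferentials, a pair $(u,\zeta)$ with $u\geq0$ is a certificate at $x$ if and only if

$$f(x)-f(y)\le\langle\zeta,x-y\rangle+\langle u,g(y)-g(x)\rangle\qquad\forall\,y\in\mathbb R^n.\tag{2}$$

Taking $y=x^*\in X^*$, we see that a certificate of value $\delta$ satisfies

$$G(x)\le\langle\zeta,x-x^*\rangle+\delta.\tag{3}$$

**Lemma 2.3** *Let the data be convex and let Slater's condition hold. Then*

1. *the infimum defining $\omega$ is attained, and $\omega$ is lower semicontinuous on $C$;*
2. *$\omega(x)=0$ if and only if $x$ solves (P);*
3. *if $x\in C$, $s\ge0$ and $g(y)\le e^{-s}g(x)$, then*

$$f(x)-f(y)\le\|x-y\|\sqrt{\omega(x)}+s\,\omega(x).\tag{4}$$

**Proof:** Let $x_k\to x$ in $C$, and let $(u^k,\zeta_k)$ be certificates at $x_k$ whose values tend to a finite limit $\delta$. By (2) with $y=\tilde x$,

$$-\langle u^k,g(\tilde x)\rangle\le f(\tilde x)-f(x_k)+\langle\zeta_k,x_k-\tilde x\rangle-\langle u^k,g(x_k)\rangle .$$

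The right-hand side is bounded, and hence so is $u^k$. Passing to the limit in (2) along a subsequence gives a certificate at $x$ of value $\delta$. This proves both statements in item 1.

Item 2 now follows from the KKT theorem. For item 3, apply (2) to an optimal certificate, and note that $g(y)-g(x)\le(1-e^{-s})(-g(x))\le -s\,g(x)$. □

## 3 Monotone Descent of the KKT-Proximity Measure

### 3.1 Standard Steps Can Increase the Measure

For $M>0$, consider the problem

$$\begin{array}{rl}\text{Minimize}& \frac M2(x_1-x_2)^2+2x_2,\\ \text{Subject to}& -x_2\le0 .\end{array}$$

Its solution is the origin. At $x=(1/M,1/M)$ the gradient is $(0,2)$, and the multiplier $u=2$ shows that $\omega(x)\le2/M$.

The gradient is $2M$-Lipschitz. A projected gradient step of the usual size $1/(2M)$ leads to $(1/M,0)$, where the gradient is $(1,1)$ and $\omega=1$. A proximal point step with parameter $1/M$ leads to $(1/(2M),0)$, where the gradient is $(1/2,3/2)$ and $\omega=1/4$.

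Both steps reduce the objective and the distance to the solution. Yet both multiply the measure by at least $M/8$. They reach the boundary before the tangential error has been corrected, which suggests that a step should pay for the slack it uses.

### 3.2 A Proximal Step Which Pays for Slack

**Definition 3.1** *For $x\in C$ and $t>0$, consider the following problem in the variables $(y,s)$:*

$$\begin{array}{rl}\text{Minimize}& f(y)+\dfrac{\|y-x\|^2}{4(t-s)},\\[2mm] \text{Subject to}& g(y)\le e^{-s}g(x),\qquad 0\le s\le t.\end{array}\tag{5}$$

*When $s=t$, the fraction is $0$ if $y=x$ and $+\infty$ otherwise. We denote the optimal value by $V_t(x)$ and the optimal $y$ by $J_t(x)$.*

Since $g(x)\le0$, problem (5) is convex in $(y,s)$. The part $s$ of the budget $t$ allows every slack to shrink by the factor $e^{-s}$, and the rest pays for distance. We now state our main result.

**Theorem 3.2** *Assume (A), and let $x\in C$ and $t>0$. Then $y=J_t(x)$ exists, is unique and is feasible. There is an optimal $s\in[0,t)$ such that, with*

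$$\tau=2(t-s),\qquad h=\tau+s\in[t,2t],\qquad \zeta=\frac{x-y}{\tau},\qquad\delta=\|\zeta\|^2,$$

*the vector $\zeta$ belongs to a certificate at $y$ of value $\delta$, and*

$$\omega(y)\le\delta\le\frac{f(x)-f(y)}{h}\le\omega(x).\tag{6}$$

*If $x\notin X^*$, then $y\ne x$. In that case $\omega(y)<\omega(x)$ under either of the following conditions:*

* (a) *$f$ is strictly convex;*
* (b) *the constraints are affine and $C$ is bounded.*

**Proof:** Every feasible pair in (5) has $y\in C$, so its objective value is at least $f^*+\|y-x\|^2/(4t)$. The objective is lower semicontinuous and $(x,0)$ is feasible. Hence a solution exists, and every solution satisfies

$$\|y-x\|^2\le4t\,G(x).\tag{7}$$

If $x\in X^*$, then $y=x$, and the assertions hold with $s=0$ and a KKT multiplier. Assume from now on that $x\notin X^*$.

For $w\in C$ and $0<\sigma<t$, convexity shows that the pair $(e^{-\sigma}x+(1-e^{-\sigma})w,\ \sigma)$ is feasible in (5). It is strictly feasible when $w=\tilde x$. Taking $w=x^*\in X^*$ gives

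$$V_t(x)\le f^*+e^{-\sigma}G(x)+\frac{(1-e^{-\sigma})^2\|x-x^*\|^2}{4(t-\sigma)}.\tag{8}$$

For small $\sigma$ the right-hand side is less than $f(x)$. Thus every solution has $y\ne x$, and therefore $s<t$ and $\delta>0$.

By strict feasibility, (5) has a multiplier $u\ge0$ [14, Section 28]. Every solution minimizes

$$f(y)+\frac{\|y-x\|^2}{4(t-s)}+\langle u,g(y)-e^{-s}g(x)\rangle\tag{9}$$

over $\mathbb R^n\times[0,t)$, and satisfies

$$\langle u,g(y)\rangle=e^{-s}\langle u,g(x)\rangle.\tag{10}$$

Minimality in $y$ says that $(u,\zeta)$ is a certificate at $y$. The derivative of (9) with respect to $s$ is $\delta+e^{-s}\langle u,g(x)\rangle$. By (10), minimality in $s$ therefore gives

$$-\langle u,g(y)\rangle\le\delta,\qquad\text{with equality if }s>0.\tag{11}$$

So the certificate has value $\delta$, and $\omega(y)\le\delta$.

We next prove uniqueness. If $\langle u,g(x)\rangle<0$, then (9) is a convex function plus a positive multiple of $e^{-s}$, so all its minimizers have the same $s$. If $\langle u,g(x)\rangle=0$, then (10), (11) and $\delta>0$ force $s=0$. In both cases $s$ is unique, and for fixed $s$ the objective is strictly convex in $y$.

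It remains to compare the two points. Apply (2) to the certificate at $y$, tested at $x$, and use (10) and (11). This gives

$$f(x)-f(y)\ \ge\ \langle\zeta,x-y\rangle+\langle u,g(y)-g(x)\rangle\ =\ \tau\delta+(e^s-1)\delta\ \ge\ h\delta.\tag{12}$$

On the other hand, (4) gives

$$f(x)-f(y)\le\tau\sqrt{\delta\,\omega(x)}+s\,\omega(x).\tag{13}$$

If $\delta>\omega(x)$, the right-hand side of (13) is less than $h\delta$, which contradicts (12). Hence $\delta\le\omega(x)$, and the right-hand side of (13) is at most $h\,\omega(x)$. This proves (6).

Under (a), the first inequality in (12) is strict. Under (b), we must have $s>0$. Indeed, $s=0$ would give $g(y)\le g(x)$, making $y-x$ a non-zero recession direction of $C$. So the last inequality in (12) is strict. In both cases $\delta<\omega(x)$. □

**Remark 1** The measure is the initial rate of decrease of $V_t$. We have $f(x)-V_t(x)=f(x)-f(y)-\tau\delta/2$ and $\tau/2+s=t$. Thus (12), (13) and the inequality $\sqrt{\delta\omega}\le(\delta+\omega)/2$ give

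$$t\,\omega(J_t(x))\le f(x)-V_t(x)\le t\,\omega(x).$$

By (7) and lower semicontinuity,

$$\omega(x)=\lim_{t\downarrow0}\frac{f(x)-V_t(x)}t .$$

### 3.3 The Measure Has No False Valleys

Put $J_0(x)=x$, and let $J_\infty(x)$ be the Euclidean projection of $x$ onto $X^*$.

**Theorem 3.3** *Assume (A). The map $(x,t)\mapsto J_t(x)$ is continuous on $C\times[0,\infty]$, and it is a strong deformation retraction of $S_\epsilon$ onto $X^*$ for every $\epsilon\ge0$. In particular,*

1. *every $S_\epsilon$ is contractible;*
2. *no point of $C\setminus X^*$ is a strict local minimizer of $\omega$ on $C$;*
3. *under (a) or (b) of Theorem 3.2, every local minimizer of $\omega$ on $C$ solves (P).*

**Proof:** Let $(x_k,t_k)\to(x,t)$ and $y_k=J_{t_k}(x_k)$. If $t=0$, then $y_k\to x$ by (7).

Suppose that $0<t<\infty$. By (7), the optimal pairs $(y_k,s_k)$ are bounded. Any cluster point $(y,s)$ is feasible in problem (5) for $(x,t)$.

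Let $(y',s')$ be strictly feasible in that problem, with $0<s'<t$. It is then feasible in the problem for $(x_k,t_k)$ when $k$ is large. By lower semicontinuity, the objective value of $(y,s)$ is at most that of $(y',s')$. The values of such strictly feasible pairs approach $V_t(x)$, as one sees by moving from one of them towards a solution. Hence $(y,s)$ is optimal, and $y=J_t(x)$ by uniqueness.

Suppose that $t=\infty$. Since the projection is continuous, we may assume that $1<t_k<\infty$. Apply (8) with $x^*=J_\infty(x)$ and $\sigma=\sqrt{t_k}$. (The bound (8) holds at every feasible point.) We obtain

$$G(y_k)+\frac{\|y_k-x_k\|^2}{4t_k}\le e^{-\sqrt{t_k}}G(x_k)+\frac{\|x_k-x^*\|^2}{4(t_k-\sqrt{t_k})}.$$

Thus $G(y_k)\to0$ and $\limsup_k\|y_k-x_k\|\le\|x-x^*\|$. Every cluster point of $y_k$ is therefore a solution nearest to $x$, and so equals $x^*$. This proves continuity.

The map fixes $X^*$ pointwise, and by (6) it keeps each $S_\epsilon$ in itself. Since $X^*$ is convex, item 1 follows. Items 2 and 3 follow from Theorem 3.2 by letting $t\downarrow0$. □

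**Remark 2** Non-strict local minimizers can occur. For the problem of minimizing $-4x$ subject to $x^2-1\le0$, we have $\omega=16$ on all of $[-1,0]$. Theorem 3.3 says that such a plateau can always be left without climbing.

### 3.4 A Monotone Algorithm

**Theorem 3.4** *Assume (A). Fix $t>0$, $x_0\in C$ and $x^*\in X^*$, and put*

$$x_{k+1}=J_t(x_k),\qquad R^2=\|x_0-x^*\|^2+2G(x_0).$$

*Then the iterates are feasible and converge to a solution, and the sequence $\omega(x_k)$ is non-increasing. For $k\ge1$,*

$$G(x_k)\le\frac{(9+2t)R^2}{4tk},\qquad\omega(x_{2k})\le\frac{(9+2t)R^2}{4t^2k^2}.\tag{14}$$

**Proof:** Write $G_k=G(x_k)$, and index the quantities of Theorem 3.2 by the step. Feasibility and monotonicity follow from that theorem.

By (3) at $x_{k+1}$, we have $\langle\zeta_k,x_{k+1}-x^*\rangle\ge-\delta_k$. Since $x_k=x_{k+1}+\tau_k\zeta_k$,

$$\|x_k-x^*\|^2\ \ge\ \|x_{k+1}-x^*\|^2-2\tau_k\delta_k\ \ge\ \|x_{k+1}-x^*\|^2-2(G_k-G_{k+1}).$$

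Thus, for every solution $x^*$,

$$\|x_k-x^*\|^2+2G_k\quad\text{is non-increasing.}\tag{15}$$

In particular $\|x_k-x^*\|\le R$ and $G_k\le R^2/2$. We may assume that $R>0$.

By (3), $G_{k+1}\le R\sqrt{\delta_k}+\delta_k$. If $\sqrt{\delta_k}\le R/2$, this gives $G_{k+1}\le\frac32R\sqrt{\delta_k}$. Otherwise the same bound follows from $G_{k+1}\le R^2/2$. Hence, by (6),

$$G_k\ge G_{k+1}+t\delta_k\ge G_{k+1}(1+cG_{k+1}),\qquad c=\frac{4t}{9R^2}.$$

As long as $G_{k+1}>0$, it follows that

$$\frac1{G_{k+1}}-\frac1{G_k}\ge\frac c{1+cG_{k+1}}\ge\frac{4t}{(9+2t)R^2}.$$

Summing gives the first bound in (14). The second follows because (6) and monotonicity give $tk\,\omega(x_{2k})\le G_k-G_{2k}$.

Finally, the iterates are bounded and $G_k\to0$, so they have a cluster point in $X^*$. Applying (15) to that point proves convergence. □

**Remark 3** The bounds do not involve the number of constraints, a Lipschitz constant, or the slack at the Slater point. The order $k^{-2}$ cannot be improved for this iteration. Take no constraints, $x_0=1$ and $f(x)=a|x|$ with $a=1/(2t(k+1))$. Then $x_k=1/(k+1)$ and $\omega(x_k)=a^2$, while $R^2=1+2a$.

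### 3.5 The Optimality Gap as an Integral of the Measure

As the step size tends to zero, the inequalities (6) become an identity.

**Theorem 3.5** *Assume (A). For every $x_0\in C$ there is a Lipschitz curve $X:[0,\infty)\to C$ which starts at $x_0$, converges to a solution, and has the following properties.*

1. *The function $T\mapsto\omega(X(T))$ is non-increasing.*
2. *The right derivative of $f(X(T))$ equals $-\omega(X(T))$ at every $T\ge0$.*

*Consequently,*

$$f(x_0)-f^*=\int_0^\infty\omega(X(T))\,dT.$$

**Proof:** Run the iteration of Theorem 3.4 with step size $t$, and put $T_k=h_0+\dots+h_{k-1}$. Let $X^t$, $F^t$ and $\Theta^t$ be the piecewise affine functions which take the values $x_k$, $f(x_k)$ and $\tau_0+\dots+\tau_{k-1}$ at $T_k$.

By (6), the function $F^t$ is convex. The three functions are Lipschitz with constants $\sqrt{\omega(x_0)}$, $\omega(x_0)$ and $1$, respectively. By the Arzelà–Ascoli theorem, along some sequence $t\to0$ they converge locally uniformly to functions $X$, $F$ and $\Theta$. The curve $X$ lies in $C$, and $F=f\circ X$ is convex and non-increasing.

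Let $D(T)=-F'_+(T)$, which is non-negative and non-increasing. We must show that $\omega(X(T))=D(T)$.

For $i<j$, (6) and monotonicity give

$$\omega(x_j)\le\frac{f(x_i)-f(x_j)}{T_j-T_i}.\tag{16}$$

Fix $T<T'$, and choose the indices so that $T_i\to T$ and $T_j\to T'$ as $t\to0$. The right-hand side of (16) tends to

$$\frac{F(T)-F(T')}{T'-T}\le D(T).$$

Lower semicontinuity gives $\omega(X(T'))\le D(T)$. Letting $T'\downarrow T$, it also gives $\omega(X(T))\le D(T)$.

For the reverse inequality, fix $T<T'<T''$. Choose $i,j$ as before, and $k$ with $T_k\to T''$. For $l\ge j$ we have $\delta_l\le\omega(x_j)$. Therefore

$$\|x_k-x_j\|\le\sqrt{\omega(x_j)}\sum_{l=j}^{k-1}\tau_l,\qquad g(x_k)\le\exp\Big(-\sum_{l=j}^{k-1}s_l\Big)g(x_j).$$

Let $t\to0$, using (16), and then let $T'\downarrow T$. With $a=\Theta(T'')-\Theta(T)\ge0$ and $b=T''-T-a\ge0$, we obtain

$$\|X(T'')-X(T)\|\le a\sqrt{D(T)},\qquad g(X(T''))\le e^{-b}g(X(T)).$$

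Write $\omega=\omega(X(T))$ and $D=D(T)$. By (4) and the inequality $\omega\le D$ already proved,

$$F(T)-F(T'')\le a\sqrt{D\omega}+b\,\omega\le(T''-T)\sqrt{D\omega}.$$

Dividing by $T''-T$ and letting $T''\downarrow T$ gives $D\le\sqrt{D\omega}$. Hence $D=\omega$, which proves items 1 and 2.

Since $T_k\le2tk$, (14) gives $G(X(T))\le9R^2/(2T)$. Property (15) also passes to the limit. As in Theorem 3.4, the curve therefore converges to a solution. Integrating item 2 gives the formula. □

The next theorem shows that the function $\omega$ retains all the information about the optimality gap.

**Theorem 3.6** *Assume (A). Let $\bar f:\mathbb R^n\to\mathbb R$ be another convex objective, and let $\bar\omega$ be its measure for the same constraints. If $\bar\omega\le\omega$ on $C$, then $\bar f$ attains its minimum $\bar f^*$ on $C$, and*

$$\bar f(x)-\bar f^*\le f(x)-f^*\qquad\forall\,x\in C.$$

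*In particular, if $\bar\omega=\omega$ on $C$, then $f-\bar f$ is constant on $C$.*

**Proof:** Run the iteration for $f$ from $x_0=x$, and write $\omega_k=\omega(x_k)$. Applying (4) to $\bar f$, and then using (6), we find

$$\bar f(x_k)-\bar f(x_{k+1})\le h_k\omega_k\le f(x_k)-f(x_{k+1})+2t(\omega_k-\omega_{k+1}).$$

The limit $x_\infty$ satisfies $\bar\omega(x_\infty)\le\omega(x_\infty)=0$, so it minimizes $\bar f$ on $C$. Summing gives

$$\bar f(x)-\bar f^*\le f(x)-f^*+2t\,\omega(x).$$

Now let $t\downarrow0$. The last assertion follows by exchanging the two objectives. □

### 3.6 An Explicit Step for Affine Constraints

The step $J_t$ is implicit. For affine constraints and a smooth objective, the residual obtained while computing $\omega(x)$ already gives a suitable direction.

**Theorem 3.7** *Assume (A). Let $g_i(x)=\langle a_i,x\rangle-b_i$, and let $\nabla f$ be $\ell$-Lipschitz with $\ell>0$. Let $x\in C\setminus X^*$, and let $(u,\zeta)$ be an optimal certificate at $x$. Then there is $\alpha\ge0$ such that*

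$$\begin{aligned}&\langle a_i,\zeta\rangle\ge\alpha g_i(x)\ \text{ for all } i,\ \text{ with equality if }u_i>0,\\ &\alpha\big(\omega(x)+\langle u,g(x)\rangle\big)=0.\end{aligned}\tag{17}$$

*For any such $\alpha$, the point $x^+=x-\zeta/(\ell+\alpha)$ is feasible, and*

$$\omega(x^+)\le\omega(x),\qquad f(x^+)\le f(x)-\gamma\,\omega(x),\qquad\gamma=\min\{1,1/(2\ell)\}.$$

*Repeating the step, and stopping at a solution, gives $\omega(x_k)=O(1/k^2)$.*

**Proof:** Write $\omega=\omega(x)>0$. Suppose that some $v\ge0$ with $-\langle v,g(x)\rangle\le\omega$ had $\|\nabla f(x)+\sum_iv_ia_i\|^2<\omega$. Shrinking $v$ slightly would then give a certificate of value less than $\omega$, which is impossible.

Hence $\|\zeta\|^2=\omega$, and $u$ minimizes $\frac12\|\nabla f(x)+\sum_iv_ia_i\|^2$ subject to $v\ge0$ and $-\langle v,g(x)\rangle\le\omega$. The KKT conditions of this quadratic program are (17).

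Put $\lambda=1/(\ell+\alpha)$. By (17), $g_i(x^+)\le(1-\lambda\alpha)g_i(x)\le0$, and the first inequality is an equality if $u_i>0$. Thus $x^+$ is feasible and $-\langle u,g(x^+)\rangle\le\omega$.

Let $d=\nabla f(x^+)-\nabla f(x)$. Cocoercivity of the gradient [12, Theorem 2.1.5] gives $-\lambda\langle d,\zeta\rangle\ge\|d\|^2/\ell$. Since $\lambda\ell\le1$, it follows that $\|\zeta+d\|\le\|\zeta\|$. So $(u,\zeta+d)$ is a certificate at $x^+$ of value at most $\omega$.

By (17), $\langle\nabla f(x),\zeta\rangle=\omega-\alpha\langle u,g(x)\rangle=(1+\alpha)\omega$. Therefore

$$f(x)-f(x^+)\ge\lambda(1+\alpha)\omega-\tfrac12\ell\lambda^2\omega\ge\frac{1/2+\alpha}{\ell+\alpha}\,\omega\ge\gamma\omega.$$

For the rate, (3) gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2+(2/\ell+1/\ell^2)\,\omega.$$

As $\sum_k\omega(x_k)\le G(x_0)/\gamma$, the iterates stay within some distance $R'$ of $x^*$. By (3) again,

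$$G(x_k)\le\big(R'+\sqrt{\omega(x_0)}\big)\sqrt{\omega(x_k)}.$$

Thus $G(x_k)-G(x_{k+1})\ge c\,G(x_k)^2$ for some $c>0$, which implies $G(x_k)\le1/(ck)$. Finally, $\gamma k\,\omega(x_{2k})\le G(x_k)$. □

### 3.7 Several Objectives

For convex objectives $f_1,\dots,f_q:\mathbb R^n\to\mathbb R$, define $\omega$ and $S_\epsilon$ as in Definition 2.2, with $\partial f(x)$ replaced by the convex hull of $\bigcup_j\partial f_j(x)$. For fixed $x\in C$, put

$$\varphi_x(y)=\max_j\,\big(f_j(y)-f_j(x)\big).$$

Let $J_t(x)$ now denote the step (5) for the objective $\varphi_x$.

**Theorem 3.8** *Let the objectives and constraints be convex, let Slater's condition hold, and let $C$ be bounded. For $x\in C$ and $t>0$, the point $y=J_t(x)$ satisfies*

$$\omega(y)\le\omega(x),\qquad f_j(y)\le f_j(x)-t\,\omega(y)\quad\forall\,j.$$

*Moreover, $S_\epsilon$ is contractible for every $\epsilon>0$.*

**Proof:** The set $\partial\varphi_x(y)$ is contained in the convex hull of $\bigcup_j\partial f_j(y)$, with equality when $y=x$. So the single-objective measure of $\varphi_x$ is at least $\omega$ at every feasible point, and it equals $\omega$ at $x$. Both inequalities now follow from (6).

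Let $B$ bound the oscillation of every $f_j$ on $C$. Then (7) holds with $B$ in place of $G(x)$. Since $\varphi_x(y)$ is jointly continuous, the argument of Theorem 3.3 shows that $J$ is continuous on $C\times[0,\infty)$.

For $t>B/\epsilon$, the second inequality gives $J_t(C)\subset S_\epsilon$. The identity of $S_\epsilon$ is homotopic, within $S_\epsilon$, to the restriction of $J_t$. This restriction factors through the convex set $C$, so it is homotopic to a constant. □

## 4 False Valleys of the Modified $\epsilon$-KKT Points

### 4.1 A Demonstration Problem

Consider again the problem of minimizing $-4x$ subject to $x^2-1\le0$, and take $\sqrt\epsilon=1.1$.

The solution $x=1$ belongs to $M_\epsilon$. So does the worst feasible point $x=-1$, since $\hat x=0.1$ and $u=20$ make both errors zero.

At $x=0$, however, Definition 2.1 requires $u\le1.21$ and $\hat x\le1.1$. Then $\zeta=-4+2u\hat x\le-1.338$, which is not allowed. Hence $M_\epsilon$ has a false valley, although the problem is smooth and convex and $S_\epsilon$ is an interval.

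The cause is that the gradient of a constraint is taken at one point and its slack at another. For affine constraints this makes no difference.

### 4.2 Affine Constraints

**Theorem 4.1** *Assume (A), with affine constraints and a bounded feasible set. Then $M_\epsilon$ is connected for every $\epsilon>0$.*

**Proof:** Let $Z$ be the closed ball of radius $\sqrt\epsilon$ about the origin. For $z\in Z$, let $S^z_\epsilon$ and $X_z^*$ be the sublevel set of the measure and the solution set for the objective $f(\cdot+z)$. The constraint gradients are constant, so Lemma 2.3 gives

$$M_\epsilon=\bigcup_{z\in Z}S^z_\epsilon .$$

By Theorem 3.3, each $S_\epsilon^z$ is connected and contains $X_z^*$.

The set $\Gamma=\{(z,x):z\in Z,\ x\in X^*_z\}$ is compact, and its fibres over $Z$ are non-empty and convex. A partition of $\Gamma$ into two non-empty closed sets would therefore project to such a partition of $Z$. Thus $\Gamma$ is connected, and so is its projection $\bigcup_zX_z^*$. This connected subset of $M_\epsilon$ meets every $S_\epsilon^z$, which proves the theorem. □

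### 4.3 Piecewise Affine Constraints

We use the nerve theorem in the following form [4, Section 10]: a finite union of convex polytopes is homotopy equivalent to the simplicial complex which records the subfamilies having a common point.

**Theorem 4.2** *Let $K$ be a non-empty finite simplicial complex, and let $0<\epsilon\le1/2$. There is a problem satisfying (A), with a linear objective and a bounded feasible set, such that*

1. *each constraint function is affine or is the maximum of two affine functions;*
2. *$M_\epsilon$ is the disjoint union of a convex polytope containing $X^*$ and a compact set homotopy equivalent to $K$.*

**Proof:** Let $K$ have the vertices $1,\dots,n$. Put $r=\sqrt\epsilon$ and $\eta=r/(4n)$. For $y\in\mathbb R^n$ and a non-empty face $F$ of $K$, write $y(F)=\sum_{j\in F}y_j$. In the variables $x=(y,z)\in\mathbb R^n\times\mathbb R$, consider

$$\begin{array}{rl}\text{Minimize}&-(1+r)z,\\ \text{Subject to}&-y\le0,\quad\sum_jy_j-1\le0,\quad-z\le0,\quad z-1\le0,\\ &g_F(y,z)=\max\{y(F)-1-z,\ \eta(z-2)\}\le0\quad\text{for every such } F.\end{array}$$

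The constraints $g_F\le0$ are implied by the others. The point $y_j=1/(2n)$, $z=1/2$ is a Slater point, and the solutions are the feasible points with $z=1$. We claim that

$$M_\epsilon=\{x\in C:z\ge1-\epsilon\}\ \cup\ \bigcup_FU_F,\tag{18}$$

where $U_F=\{x\in C:1+z-y(F)\le\eta\epsilon\}$.

Let $x\in M_\epsilon$. Let $v$ and $u_F$ be the multipliers of $z-1\le0$ and $g_F\le0$. The last coordinate of any subgradient of $g_F$ is at most $\eta$, and the last coordinate of $\zeta$ is at least $-r$. Hence $v+\sum_F\eta u_F\ge1$. The complementary slackness bound gives

$$v(1-z)+\sum_F\eta u_F\,\frac{|g_F(x)|}{\eta}\le\epsilon.$$

So either $1-z\le\epsilon$, or $|g_F(x)|\le\eta\epsilon$ for some $F$. Since $\eta(2-z)>\eta\epsilon$, the second alternative means that $x\in U_F$.

Conversely, if $z\ge1-\epsilon$, take $\hat x=x$ and $v=1$. If $x\in U_F$, take $\hat x=(y,z+r)$ and $u_F=1/\eta$. At this $\hat x$ the first piece of $g_F$ is at most $-r$ and the second is at least $-2\eta>-r$, so $\nabla g_F(\hat x)=(0,\eta)$. In both cases, with all other multipliers zero, we have $\zeta=(0,-r)$ and $-\langle u,g(x)\rangle\le\epsilon$. This proves (18).

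On $U_F$ we have $z\le\eta\epsilon<1-\epsilon$, so the two parts of (18) are disjoint. It remains to identify the second part.

If a family of faces has a common vertex $j$, the corresponding sets $U_F$ all contain $(e_j,0)$, where $e_j$ is the $j$-th unit vector. Suppose instead that the family has no common vertex, and that $(y,z)$ lies in all its sets $U_F$. Each $j$ is missed by some $F$ in the family, so $y_j\le1-y(F)\le\eta\epsilon$. Then $1-\eta\epsilon\le y(F)\le n\eta\epsilon$, which is false.

Thus the polytopes $U_F$ have the same nerve as the closed simplices of $K$. Applying the nerve theorem to both families shows that $\bigcup_FU_F$ is homotopy equivalent to $K$. □

The false valleys in this example consist of points whose objective value is nearly the worst possible. They are created entirely by redundant constraints.

## 5 Comparison with Earlier Methods

**Proximal methods.** If complementary slackness is imposed exactly, the KKT error is the norm of the least subgradient of $f$ plus the indicator of $C$. Its monotonicity along the subgradient flow and the proximal point method is classical [6, 11]. Section 3.1 shows that the proximal point method does not give monotonicity of $\omega$.

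Our passage from a two-sided estimate for one step to a limiting curve follows the pattern of minimizing movements [3]. The new ingredient is problem (5), for which the initial rate of decrease is exactly $\omega$. For affine constraints and interior points, the least $s$ with $g(y)\le e^{-s}g(x)$ and $s\geq0$ is the Funk distance from $x$ to $y$, a classical notion.

**Linearized constraints.** The inequalities in (17) also define the safe gradient flow of Allibhoy and Cortés [2], where $\alpha$ is a design parameter. In Theorem 3.7 the measure selects $\alpha$ at each point.

Taji and Fukushima [15] built a different merit function from linearized constraints, and proved under additional assumptions that its stationary points are solutions. Theorem 3.3 requires neither differentiability nor strict convexity, and it gives the homotopy type of every sublevel set.

**Determination of a function.** Boulmezaoud, Cieutat and Daniilidis [5] showed that a smooth convex function which is bounded below is determined, up to a constant, by the norm of its gradient. Pérez-Aros, Salas and Vilches [13] treated the non-smooth case. Theorem 3.6 adapts their idea of comparing two functions along the descent curve of one of them.

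**Several objectives.** Proximity measures for several objectives are studied in [7, 9], and the latter paper examines their continuity at efficient points. The use of a maximum over the objectives to define a common descent step is standard [10]. Connectedness of the weakly efficient set is also known [16]. Theorem 3.8 concerns the approximate sets $S_\epsilon$ and proves that they are contractible.

## 6 Conclusions

For a convex program which satisfies Slater's condition and has a solution, the measure $\omega$ has no false valleys. It behaves along the steps (5) much as the squared gradient norm behaves along proximal steps in unconstrained minimization. It never increases, it decays at the rate $O(1/k^2)$, and its integral along the limiting curve is the optimality gap. Allowing the subgradients to be taken at a nearby point preserves connectedness for affine constraints on a bounded feasible set, but can destroy it for nonlinear convex constraints.

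The general step requires the exact solution of a convex subproblem, and our explicit step covers only affine constraints with a Lipschitz objective gradient. We have not tested either step numerically. Finding an explicit monotone step for smooth nonlinear convex constraints is a natural next problem.
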